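# The universal gambler on the counting sequence and on the digits of the primes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryabko's prediction method ρ, a mixture of Krichevsky–Trofimov predictors of all orders, is optimal for stationary ergodic sources. We ask what a gambler who uses ρ earns on the classical normal sequences. It has been asserted that he earns nothing on the sequence of all binary words in lexicographic order. We show that his capital in fact grows at the largest possible exponential rate. The same is true for the base-$b$ concatenation of any set of integers whose counting function, divided by $N/\log N$, tends to infinity.

The primes lie on the boundary of this class. For their concatenation we determine the gambler's loss at the end of each digit length, up to constant factors, in terms of the numbers $\varphi(b^\ell-1)/(b^\ell-1)$. In every base his growth rate stays bounded away from zero in the long run, comes arbitrarily close to the maximum $\log b$, and has no limit. It also follows that the Copeland–Erdős constant is not Poisson generic and does not have Poissonian pair correlations.

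## 1 Introduction

We use Kelly's betting game [8], in the form considered by Ryabko [15]. A sequence $x=x_1x_2\dots$ over $A=\{0,\dots,b-1\}$, $b\ge2$, is revealed letter by letter. Before each letter the gambler spreads his capital over $A$, and the stake on the correct letter is multiplied by $b$. If his stakes are the conditional probabilities of a probability measure $\rho$, the exponent of his capital after $n$ games is

$$L_\rho(x|_1^n)=\log b-R(n),\qquad R(n)=-\frac1n\log\rho(x|_1^n).$$

Here $x|_1^n=x_1\dots x_n$ and $\log=\log_2$. We call $R(n)$ the *loss*. Zero loss means perfect prediction, and loss $\log b$ means that nothing is won.

The method ρ of [14, 15] uses only the frequencies of subwords. It attains the best possible exponent almost surely for every stationary ergodic source. To illustrate its limitations, Ryabko considers the counting sequence

$$x^2=0\ 1\ 00\ 01\ 10\ 11\ 000\ 001\dots$$

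This sequence is *normal*: each word of length $k$ has limiting frequency $2^{-k}$. From this it is concluded in [15, Section 3] that ρ wins nothing on $x^2$.

The argument is valid for each fixed Markov order, but ρ mixes infinitely many orders. We therefore ask what ρ really earns on $x^2$ and on its best known relative, the concatenation of the primes, which is also normal [3]. Both sequences are easy for a gambler who knows the rule. The question is whether counting subwords is enough.

For $x^2$ the answer is the opposite of the one in [15]: the loss tends to zero. (The numbered theorems of [15] do not depend on that example.) For the primes the loss oscillates forever, and its size after the $m$-digit primes is governed by the small prime factors of $b^m-1,\ b^{m-1}-1,\dots$

No finite automaton can win at a positive rate on a normal sequence [16]. Stronger methods can. Normal sequences have been constructed which are compressed by the Lempel–Ziv algorithms [11, 12], by a pushdown automaton [2], and by PPM* [7]. The last result is the closest to ours. Jordon and Moser rearrange the words of each length along de Bruijn cycles, so that PPM* compresses the result to rate zero. In these works the sequence is designed for the compressor. Here both the method and the sequences are given in advance, and our lower bound holds for all Markov orders at once.

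Our starting point is that such concatenations are locally almost periodic. Pirsic and Stockinger [13] used this to show that Champernowne's constant does not have Poissonian pair correlations; see [10] for other constants. Peres and Weiss showed that Champernowne's sequence is not Poisson generic (see [1]). We obtain both conclusions for the primes, where we know of no earlier result of this kind.

Section 2 treats dense lists of words, and Section 3 treats the primes. All proofs are in the Appendix. Constants in $O$, $\ll$ and $\asymp$ depend only on $b$ and on parameters declared to be fixed.

## 2 The method ρ on dense lists of words

The *context of order $k$* of a position is the word formed by the $k$ preceding letters, or by all preceding letters if there are fewer than $k$. Suppose that the context $\alpha$ has occurred $\tau_\alpha$ times so far, and was followed $\tau_{\alpha a}$ times by the letter $a$. The Krichevsky–Trofimov measure $\rho_k$ [9] gives $a$ the conditional probability

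$$\frac{\tau_{\alpha a}+1/2}{\tau_\alpha+b/2}.\tag{1}$$

The method ρ is given by $\rho=\sum_{k\ge0}\lambda(k)\rho_k$. (A close variant is called the PPM measure in [4].) We normalize the weights to have sum 1, which does not change the stakes. The only other property we need is $-\log\lambda(k)=O(\log(k+2))$.

An *ordered list* is an infinite sequence obtained from sets $S_\ell\subset A^\ell$ by writing out $S_1,S_2,\dots$ in turn, each in lexicographic order. The part coming from $S_\ell$ is *block $\ell$*. Put

$$N_\ell=\ell|S_\ell|,\qquad D_m=N_1+\dots+N_m.$$

The sequence $x^2$ is an ordered list. So is the base-$b$ concatenation of any infinite set of positive integers in increasing order.

**Theorem 1.**

*i) If an ordered list satisfies $D_m/b^m\to\infty$, then $L_\rho(x|_1^n)\to\log b$. More precisely, if $n$ is large, position $n$ lies in block $m$, and $\theta=n/b^m$, then*

$$R(n)\ll\frac{\log\theta}{\theta}+\frac{(\log m)^2}{m}.$$

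*In particular, $R(n)\ll(\log\log n)^2/\log n$ for $x^2$.*

*ii) For every constant $C$ there is an ordered list with $D_m\ge Cb^m$ for all large $m$ and $\limsup L_\rho(x|_1^n)<\log b$.*

Informally, neighbouring words of block $m$ share almost all their letters. So most contexts of order slightly above $m$ have period $m$, and the period dictates the next letter. There are only $b^m$ such contexts. If the block is much longer than $b^m$, they recur often enough to be learned.

Part i) applies to every set of integers whose counting function, divided by $N/\log N$, tends to infinity. Examples are the squarefree numbers, the sums of two squares, and the products of two primes. All these concatenations are normal by [3].

## 3 The method ρ on the primes

In this section $x$ is the base-$b$ concatenation of the primes. Then $N_\ell\asymp D_\ell\asymp b^\ell$ for large $\ell$, so the hypothesis of Theorem 1 i) just fails.

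A periodic context recurs when several cyclic rotations of one word are prime. Rotation is multiplication by $b$ modulo $b^\ell-1$, so it preserves coprimality to $b^\ell-1$. When this number has many small prime factors, the primes are crowded into few rotation classes. Accordingly, with $\varphi$ denoting Euler's function, we define

$$\delta_\ell=\frac{\varphi(b^\ell-1)}{b^\ell-1},\qquad f(\delta)=\delta\ln\frac e\delta,\qquad F_m=\sum_{\ell=1}^m b^{\ell-m}f(\delta_\ell).$$

The function $f$ increases on $(0,1]$, and $f(1)=1$.

**Theorem 2.** *For the concatenation of the primes in any base $b\ge2$, and all large $m$,*

$$R(D_m)\asymp F_m .$$

*Moreover, $F_{m-1}\ll R(n)\ll F_m$ for $D_{m-1}\le n\le D_m$.*

The small prime factors of $2^\ell-1$ were studied by Erdős [5]. Here we need $\delta_\ell$ to be small for several consecutive values of $\ell$. This can be arranged, and it leads to the following answer to our question.

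**Theorem 3.** *For the concatenation of the primes in any base $b\ge2$,*

$$0<\liminf_{n\to\infty}L_\rho(x|_1^n)<\limsup_{n\to\infty}L_\rho(x|_1^n)=\log b .$$

*For every $\varepsilon>0$ there is an infinite arithmetic progression of numbers $m$ such that $L_\rho(x|_1^n)>\log b-\varepsilon$ throughout block $m$.*

We do not determine the value of the lower limit.

The same mechanism has a consequence which does not mention gambling. For $\gamma>0$, let $Z_k(\gamma)$ be the number of distinct words of length $k$ that start at positions at most $\gamma b^k$. A $\gamma$-Poisson generic sequence [1] must satisfy $Z_k(\gamma)/b^k\to1-e^{-\gamma}$. Next, let $\xi=0.x_1x_2\dots$ in base $b$, and put

$$\mathcal C_N(s)=\frac1N\#\{0\le i,j<N:\ i\ne j,\ \|b^i\xi-b^j\xi\|\le s/N\},$$

where $\|\cdot\|$ is the distance to the nearest integer. Poissonian pair correlations mean that $\mathcal C_N(s)\to2s$ for every $s>0$.

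**Theorem 4.** *For the concatenation of the primes in any base $b\ge2$:*

*i) $\liminf_k Z_k(\gamma)/b^k=0$ for every $\gamma>0$, so $x$ is not $\gamma$-Poisson generic for any $\gamma$;*

*ii) $\limsup_N\mathcal C_N(1)=\infty$, so $(b^i\xi \bmod 1)$ does not have Poissonian pair correlations.*

## 4 Appendix

### The cost of a multiset

Let $U$ be a finite multiset of pairs (context, letter). Add its pairs one at a time, and charge each pair minus the logarithm of (1). The total *cost* $\Lambda(U)$ does not depend on the order, because the product of the probabilities in a context $\alpha$ is

$$\prod_{a\in A}\prod_{j<\tau_{\alpha a}}(j+1/2)\Big/\prod_{j<\tau_\alpha}(j+b/2),$$

where the counts are now the final ones. Thus $-\log\rho_k(x|_1^n)$ is the cost of the first $n$ positions, taken with their contexts of order $k$.

Put

$$\kappa(t)=\sum_{j=0}^{t-1}\log\frac{j+b/2}{j+1/2},\qquad \Lambda^*(U)=\sum_\alpha\kappa(\tau_\alpha).$$

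The summands of $\kappa$ are positive and decreasing. Hence $\kappa$ is subadditive, $\kappa(t)\le t\log b$, and $\kappa(t)\ll\log(1+t)$. Splitting contexts cannot decrease $\Lambda^*$, and adding one pair raises $\Lambda^*$ by an amount between $0$ and $\log b$.

**Lemma 1.** *i) $\Lambda(U)\ge\Lambda^*(U)$, with equality if each context occurs with only one letter.*

*ii) $0\le\Lambda(U+V)-\Lambda(U)\le2|V|\log b+\log\binom{|U|+|V|}{|V|}$.*

*Proof.* The $(j+1)$-st pair in a context has probability at most $(j+1/2)/(j+b/2)$, with equality if all earlier letters there agree with it. This gives i).

For ii), consider a context with $u$ old pairs and $v$ new ones, of which $v_a$ have the letter $a$. The numerators for the new pairs have product at least $\prod_a2^{-v_a}v_a!\ge(2b)^{-v}v!$. The denominators have product at most $(b/2)^v(u+v)!/u!$. So the new pairs cost at most $2v\log b+\log\binom{u+v}{v}$. The product of these binomial coefficients over all contexts is at most $\binom{|U|+|V|}{|V|}$. ∎

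In particular, take two multisets of size at most $n$, each with at most $\varepsilon n$ pairs outside their common part, where $\varepsilon\le1/2$. Their costs differ by

$$O\big(n\varepsilon\log(1/\varepsilon)\big).\tag{2}$$

**Lemma 2.** *If $1\le d\le\ell/3$, then at most $2b^{\ell-d}$ words of length $\ell+d$ have both the period $\ell$ and a smaller period.*

*Proof.* Let $z$ have periods $\ell'<\ell$, and put $j=\ell-\ell'$. Then $z$ is determined by its first $\ell'$ letters, and $z_i=z_{i+\ell}=z_{i+j}$ for $1\le i\le d$.

If $j+d\le\ell'$, then $d$ of the first $\ell'$ letters are determined by earlier ones, so there are at most $b^{\ell'-d}$ words. Otherwise $\ell'<(\ell+d)/2\le\ell-d$, and there are at most $b^{\ell'}$ words. In each case the sum over $\ell'$ is at most $b^{\ell-d}$. ∎

### Passing to cyclic words

For a finite set $W$ of words, let $\Omega(W)=\{(w,i):w\in W,\ 1\le i\le|w|\}$. We regard $(w,i)$ as a position of the periodic sequence $\dots www\dots$. It has the letter $w_i$ and a context of every order. The cyclic shift $T$ by one position to the right is a permutation of $\Omega(W)$.

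Let $\Lambda_k(\Omega(W))$ be the cost of these positions with their contexts of order $k$. For $v\in A^\ell$, let $r(v)$ be the number of elements $(w,i)$ with $|w|=\ell$ whose context of order $\ell$ is $v$. Such a $v$ is a rotation of $w$, and it determines the letter and all contexts of $(w,i)$.

**Lemma 3.** *Fix $C_1$. Suppose that a prefix $x|_1^n$ of an ordered list ends at the end of a word of length $m$, where $m$ is large and $n\ge b^m/C_1$. Let $W$ be the set of words in the prefix, and put $\Omega=\Omega(W)$, $d=\lceil3\log_bm\rceil$, $\eta=(\log m)^2/m$. Then:*

*i) all but $O(n\log m/m)$ positions of the prefix can be matched one-to-one with elements of $\Omega$ having the same letter and the same context of order $m+d$;*

*ii) $nR(n)=\min_{k\le m+d}\Lambda_k(\Omega)+O(\eta n)$;*

*iii) $nR(n)\le\sum_v\kappa(r(v))+O(\eta n)$.*

*Proof.* Call $w\in W$ *regular* if its length $\ell$ is at least $m-d$ and it is followed in the prefix by a word $w'$ of length $\ell$ with the same first $\ell-d$ letters. For regular $w$ and $2d<i\le\ell-d$, match $(w,i)$ with the $i$-th position of $w'$. The letters agree. The contexts of order $m+d$ agree because $\ell+i-1\ge m+d$.

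For each length $\ell\ge m-d$ there are at most $b^{\ell-d}$ irregular words, since words with a common beginning are adjacent in the list. So the irregular words, including the short ones, contain $O(mb^{m-d})=O(n/m^2)$ letters. There are at most $n/(m-d)$ regular words, and each leaves $3d$ elements unmatched. As $|\Omega|=n$, this proves i). By (2),

$$-\log\rho_k(x|_1^n)=\Lambda_k(\Omega)+O(\eta n)\qquad(k\le m+d).\tag{3}$$

Now consider words of length $m+d$ with two periods $\ell'<\ell\le m$. Such a word is determined by its first $\ell+d$ letters. We use Lemma 2 for $\ell\ge3d$ and the trivial bound $b^\ell$ for $\ell<3d$, and find that there are $O(b^{m-d})$ such words. Each is the context of at most $m^2$ elements of $\Omega$, since the context, $|w|$ and $i$ determine $w$.

Delete these $O(n/m)$ elements, and call the rest $\Omega'$. In $\Omega'$ the context of order $m+d$ determines $|w|$. Hence it determines the rotation $v$ and the letter. By Lemma 1 i) and (2), with contexts of order $m+d$,

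$$\Lambda_{m+d}(\Omega)=\Lambda^*(\Omega')+O(\eta n),\qquad\Lambda^*(\Omega')\le\sum_v\kappa(r(v)).\tag{4}$$

For $k>m+d$, the contexts of order $k$ in the prefix split those of order $m+d$. So Lemma 1 i), part i) and (4) give

$$-\log\rho_k(x|_1^n)\ge\Lambda^*(\Omega')-O(n\log m/m)\ge\Lambda_{m+d}(\Omega)-O(\eta n).\tag{5}$$

Finally, $\lambda(k)\rho_k\le\rho\le\sup_j\rho_j$, and $-\log\lambda(k)=O(\log m)$ for $k\le m+d$. Thus (3) and (5) give ii), and then (4) gives iii). ∎

### A lower bound for all orders

The next lemma bounds the cost of one block from below, whatever the order and whatever was learned from the earlier blocks.

**Lemma 4.** *Fix $C_0\ge1$. There are $M_0$ and $c>0$ with the following property. Let $\Omega=\Omega(W)$ with $W\subset A^\ell$, and let $\Pi=\Omega(W')$, where all words of $W'$ are shorter than $\ell$. Put $N=|\Omega|$, and suppose that*

$$b^\ell\le C_0N,\qquad|\Pi|\le C_0N,\qquad\sum_{v\in A^\ell}r(v)^2\le MN,\qquad M_0\le M\le\ell .$$

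*Then for every $k\ge0$,*

$$\Delta:=\Lambda_k(\Pi\cup\Omega)-\Lambda_k(\Pi)\ge cN\frac{\log M}{M}.$$

*Proof.* We may assume $\Delta\le N(\log M)/M$. We regard $\Delta$ as the cost of adding $\Omega$ after $\Pi$.

Let $\mathbf P$ and $\mathbf E$ refer to a uniformly chosen $\omega\in\Omega$. Let $t_i(\omega)$ and $s_i(\omega)$ be the numbers of elements of $\Omega$ and of $\Pi$, respectively, with the same context of order $i$ as $\omega$. Then $\mathbf Et_\ell\le M$, and $t_i=t_\ell$ for $i\ge\ell$. We shall show that usually $t_k\le16M$ and $s_k\le M^{1/2}$.

*Step 1: the size of $t_k$.* Let $H_i$ be the Shannon entropy of the context of order $i$, so that $\mathbf E\log t_i=\log N-H_i$. Since $T$ preserves $\mathbf P$, the difference $h_i=H_{i+1}-H_i$ is the conditional entropy of the letter given that context, and $h_i$ is nonincreasing.

Given $\Pi$, rule (1) is in each context a Dirichlet mixture of Bernoulli measures. So it cannot exceed the maximum likelihood. This gives $\Delta\ge Nh_k$, and hence $h_k\le(\log M)/M$.

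Suppose $k<\ell$. Jensen's inequality gives $H_\ell\ge\log N-\log M\ge\ell\log b-\log(C_0M)$. Also $H_\ell\le k\log b+(\ell-k)h_k$. Therefore

$$\ell-k\ll\log M,\qquad\mathbf E\log(t_k/t_\ell)=H_\ell-H_k\ll(\log M)^2/M.\tag{6}$$

Since $t_k\ge t_\ell$, Markov's inequality applies to $\log(t_k/t_\ell)$ as well as to $t_\ell$. For every $z\ge1$ we obtain

$$\mathbf P(t_k>2zM)\le1/z+O\big((\log M)^2/M\big).\tag{7}$$

For $k\ge\ell$, the bound (7) is immediate.

*Step 2: the earlier blocks rarely give strongly wrong advice.* Let $u(\omega)$ count the elements of $\Pi$ that have the same context of order $k$ as $\omega$ but a different letter.

By (7), $\mathbf P(t_k>2M^{1.1})\ll M^{-0.1}$. At most $C_0N/M^{1.2}$ contexts have $s_k>M^{1.2}$, so

$$\mathbf P(t_k\le2M^{1.1},\ s_k>M^{1.2})\le2C_0M^{-0.1}.$$

Each remaining $\omega$ costs at least $u/(s_k+t_k+b/2)\ge u/(4M^{1.2})$ when it is added. Hence at most $4M^{13/15}\Delta\le4NM^{-2/15}\log M$ of them have $u>M^{1/3}$. Altogether,

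$$\mathbf P(u>M^{1/3})\ll M^{-0.1}.\tag{8}$$

*Step 3: the size of $s_k$.* Put $d=\lceil2\log_bM\rceil$, $K=\max(k,\ell+d)$ and $I=K-k$. Then $d\le\ell/3$, and $I\ll\log M$ by (6).

If $s_K(\omega)>0$, the context of order $\ell+d$ of $\omega$ has the period $\ell$ and a smaller one. By Lemma 2 there are at most $2C_0N/M^2$ such contexts. Since $\mathbf P(t_\ell>M^{3/2})\le M^{-1/2}$, we get

$$\mathbf P(s_K>0)\ll M^{-1/2}.\tag{9}$$

Let $\omega'\in\Pi$ have the same context of order $k$ as $\omega$, and shift both elements repeatedly. If their letters agree for the first $I$ steps, then $T^I\omega'$ is counted by $s_K(T^I\omega)$. If they first disagree at step $i$, where $0\le i<I$, then $T^i\omega'$ is counted by $u(T^i\omega)$. Since $T$ is injective,

$$s_k(\omega)\le s_K(T^I\omega)+\sum_{i=0}^{I-1}u(T^i\omega).$$

For large $M$ we have $IM^{1/3}\le M^{1/2}$. So (8) and (9) give

$$\mathbf P(s_k>M^{1/2})\ll M^{-0.1}\log M.\tag{10}$$

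*Step 4: the cost.* Take $z=8$ in (7) and use (10). If $M_0$ is large, at least $N/2$ elements of $\Omega$ lie in contexts with $t_k\le16M$ and $s_k\le M^{1/2}$.

In such a context, the $(j+1)$-st added element has probability at most $1-1/(2s_k+2j+b)$. So it costs at least $1/(2M^{1/2}+2j+b)$. This bound decreases with $j$. Its average over $0\le j<t_k$ is therefore at least its average over $0\le j<16M$, which is $\gg(\log M)/M$. ∎

### Proof of Theorem 1

i) The quantity $nR(n)$ is nondecreasing, so we may move $n$ to the end of the current word. This adds at most $m$ to $n$. We have $\theta\ge D_{m-1}/b^m\to\infty$.

There are at most $2b^m$ words $v$ of length at most $m$, and $\sum_vr(v)=n$. By concavity of the logarithm,

$$\sum_v\kappa(r(v))\ll b^m\log(1+\theta).$$

Now apply Lemma 3 iii). For $x^2$ we have $\theta\asymp m\asymp\log n$.

ii) Fix a positive integer $q\ge2C$. For $\ell<q$ let $S_\ell$ be empty. For $\ell\ge q$, let $S_\ell$ contain exactly $q$ words from each rotation class of size $\ell$, and no other words. Then $r(v)\le q$.

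For large $\ell$, at least half of the words of length $\ell$ lie in such classes. Hence $qb^\ell/2\le N_\ell\le qb^\ell$ and $D_{\ell-1}\le2N_\ell$. In particular $D_\ell\ge Cb^\ell$.

Apply Lemma 4 to block $m$, with $\Pi$ formed from the earlier blocks, $C_0=2$ and $M=\max(q,M_0)$. By Lemma 3 ii), $R(D_m)$ is bounded below by a positive constant for large $m$. Since $nR(n)$ is nondecreasing and $D_{m+1}\ll D_m$, we have $\liminf R(n)>0$. ∎

### Rotations of primes

From now on $S_\ell$ is the set of $\ell$-digit primes, and we identify words with integers. We use the classical bounds $\varphi(E)/E\gg1/\log\log E$ for large $E$, and $\sum_{z\le Y}z/\varphi(z)\ll Y$. The first gives

$$\delta_\ell\gg1/\log\ell\qquad(\ell\ge2).\tag{11}$$

We also use the standard upper bound sieve [6, Chapter 2] in the following form. Let $g,h,z$ be positive integers with $\gcd(g,z)=1$ and $E=g|gh-z|\ne0$. For $X\ge2$,

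$$\#\{0\le y<X:\ y+h\text{ and }gy+z\text{ are prime}\}\ll\frac E{\varphi(E)}\,\frac X{(\log X)^2},\tag{12}$$

with an absolute constant.

**Lemma 5.** *For the complete block $\ell$ of the primes, with $\ell$ large,*

$$\sum_{v\in A^\ell}\kappa(r(v))\ll b^\ell f(\delta_\ell),\qquad\sum_{v\in A^\ell}r(v)^2\ll b^\ell/\delta_\ell,$$

*and $r(v)>0$ for only $O(\delta_\ell b^\ell)$ words $v\in A^\ell$.*

*Proof.* Let $\sigma$ move the first digit of a word to the end. Then $\sigma v\equiv bv\pmod{b^\ell-1}$. At most one $\ell$-digit prime divides $b^\ell-1$, and all rotations of the others are coprime to $b^\ell-1$. So $r(v)>0$ for at most $\varphi(b^\ell-1)+\ell\ll\delta_\ell b^\ell$ words. Since $\sum_{v\in A^\ell} r(v)=N_\ell\ll b^\ell$, the first estimate follows by concavity of the logarithm.

For the second estimate, note that

$$\sum_{v\in A^\ell}r(v)^2=\ell\sum_{j=0}^{\ell-1}B_j,\qquad B_j=\#\{p\in S_\ell:\sigma^jp\in S_\ell\}.$$

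We have $\ell B_0=N_\ell$ and $B_j=B_{\ell-j}$. For $1\le j\le\ell/2$ write

$$p=zb^{\ell-j}+y,\qquad\sigma^jp=b^jy+z,\qquad1\le z<b^j,\quad0\le y<b^{\ell-j}.$$

If $\sigma^jp\in S_\ell$, then $\gcd(z,b)=1$. For each such $z$, apply (12) with $g=b^j$, $h=zb^{\ell-j}$ and $X=b^{\ell-j}$. Here $E=b^jz(b^\ell-1)$ and $\log X\gg\ell$. Therefore

$$B_j\ll\frac{b^{\ell-j}}{\delta_\ell\,\ell^2}\sum_{z<b^j}\frac z{\varphi(z)}\ll\frac{b^\ell}{\delta_\ell\,\ell^2}.$$

Summing over $j$ finishes the proof. ∎

### Proof of Theorem 2

Take $n=D_m\asymp b^m$ in Lemma 3. By (11), $F_m\ge\delta_m\gg1/\log m$, so the error $\eta$ is $o(F_m)$. Lemma 3 iii) and Lemma 5 give $R(D_m)\ll F_m$.

For the lower bound, fix any order $k$ and add the blocks one after another. For every large $\ell$, the hypotheses of Lemma 4 hold with $\Omega=\Omega(S_\ell)$, $\Pi=\Omega(S_1\cup\dots\cup S_{\ell-1})$, a fixed $C_0$, and some $M\asymp1/\delta_\ell$. This follows from Lemma 5, with (11) ensuring $M\le\ell$.

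Thus block $\ell$ adds $\gg b^\ell f(\delta_\ell)$ to the cost, uniformly in $k$. Summing over $\ell$, we find that the total cost is $\gg b^mF_m$ for every $k$ when $m$ is large. Lemma 3 ii) gives $R(D_m)\gg F_m$.

The bounds for intermediate $n$ follow because $nR(n)$ is nondecreasing and $D_m\asymp D_{m-1}$. ∎

### Proof of Theorem 3

*The upper limit.* Fix $\varepsilon_1\in(0,1)$ and $J\ge1$. We construct pairwise coprime integers $Q_0,\dots,Q_J$ with $\delta_{Q_j}\le\varepsilon_1$.

Let $G$ be the product of those already chosen (initially $G=1$), and consider the primes $p\equiv-1\pmod{8bG}$. For such $p$, the number 2 is a quadratic residue. By quadratic reciprocity, so is every odd prime factor of $b$. Hence $p$ divides $b^{(p-1)/2}-1$. Also $(p-1)/2\equiv-1\pmod G$.

By Dirichlet's theorem, the reciprocals of these primes have infinite sum. So some finite set of them satisfies $\prod(1-1/p)\le\varepsilon_1$. Let $Q_j$ be the product of the numbers $(p-1)/2$ over this set. Then $Q_j$ is coprime to $G$, and $\delta_{Q_j}\le\varepsilon_1$.

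By the Chinese remainder theorem, the conditions $m\equiv j\pmod{Q_j}$, $0\le j\le J$, define an arithmetic progression. If $Q$ divides $\ell$, then $\delta_\ell\le\delta_Q$. So for $m>J$ in this progression we have $\delta_{m-j}\le\varepsilon_1$ for all $j\le J$, and

$$F_m\le2f(\varepsilon_1)+b^{-J}.$$

The right side can be made arbitrarily small. Theorem 2 now gives the statement about progressions, and $\limsup L_\rho=\log b$.

*The lower limit is less than $\log b$.* Let $m$ be prime. A prime factor of $b^m-1$ either divides $b-1$ or is congruent to 1 modulo $m$. There are at most $m\log b/\log m$ factors of the second kind. Hence

$$F_m\ge\delta_m\ge\delta_1(1-1/m)^{m\log b/\log m}\gg1 .$$

By Theorem 2, $R(D_m)\gg1$ along the primes $m$.

*The lower limit is positive.* By Lemma 5 and the construction above, we can fix $Q$ such that

$$\sum_{v\in A^\ell}\kappa(r(v))\le N_\ell/2$$

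for the complete block $\ell$, whenever $\ell$ is a large multiple of $Q$.

Let position $n$ lie in block $m$, with $m$ large. As before, we may move $n$ to the end of its word. The prefix contains a complete block $\ell$ with $Q\mid\ell$ and $m-Q\le\ell<m$. For all other lengths we use $\kappa(t)\le t\log b$. Lemma 3 iii) gives

$$nR(n)\le(n-N_\ell)\log b+N_\ell/2+o(n)\le n\log b-N_\ell/2+o(n).$$

Since $N_\ell\gg b^{-Q}n$, the lower limit of $L_\rho$ is positive. ∎

### Proof of Theorem 4

i) Fix $\gamma$. Choose an integer $a\ge0$ such that $\gamma b^{m-a}+m<D_m$ for all large $m$, and put $k=m-a$. Each word counted by $Z_k(\gamma)$ is the context of order $k$ of some position in $x|_1^{D_m}$.

By Lemma 3 i), all but $O(b^m\log m/m)$ of these positions share their context with an element of $\Omega$. That context is determined by a word $v$ with $r(v)>0$. By Lemma 5 and (11),

$$Z_k(\gamma)\ll\sum_{\ell\le m}\delta_\ell b^\ell+b^m\frac{\log m}m\ll b^kF_m .$$

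The proof of Theorem 3 showed that $\liminf F_m=0$.

ii) Let $N=b^k$. The points $b^i\xi\bmod1$, $0\le i<N$, lie in $Z_k(1)$ intervals of length $1/N$. By the Cauchy–Schwarz inequality, $\mathcal C_N(1)\ge N/Z_k(1)-1$. This is unbounded by i). ∎
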